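# SGD on Finitely Many Noisy Labels Is Close to Gaussian in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that constant-step stochastic gradient descent (SGD) for least squares on a finite dataset has a smooth stationary density for *every* sufficiently small step size $\eta$. The density has $\Omega(1/\eta)$ continuous derivatives and lies within $O(\sqrt\eta)$ of a Gaussian in total variation. Both orders are optimal. We need two assumptions: (1. Noisy labels) the inputs that appear with two different labels span the space; (2. No isolated direction) no one-dimensional problem splits off.

In dimension one the question contains Erdős's problem on Bernoulli convolutions. In higher dimension we need no arithmetic condition on the data or the step size, and we exclude no exceptional set. The proof analyzes a reversible walk on Fourier frequencies.

## 1 Introduction

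With a constant step size, SGD settles into a stationary distribution, which is routinely modeled as a Gaussian. Known theorems justify this model in weak metrics, but these metrics cannot tell whether the distribution even has a density. On a finite dataset each step has finitely many outcomes, and the stationary law can live on a fractal [1]. It is then at total variation distance one from every Gaussian.

Does this stop once the step size is small enough? For least squares on the two points $(1,1),(1,-1)$, the stationary law is the Bernoulli convolution with parameter $1-\eta$ (see [2]). Whether it has a density for all small $\eta$ is a long-standing problem that goes back to Erdős [3]. We know of no finite dataset for which a positive answer had been proved. We give a positive answer for all least squares problems with noisy labels, except those that contain a decoupled one-dimensional problem.

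**Overview of our results.** The dataset consists of $n$ points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, sampled uniformly with replacement. Weight decay is allowed, and $L$ denotes the smoothness constant. An input is *noisy* if it appears with two different labels, as happens under any finitely supported label noise. We assume that the noisy inputs span $\mathbb R^d$, and that for each of them some input is neither parallel nor orthogonal to it. We show the following.

1. The stationary law has a $C^k$ density whenever $\eta L\le c(n)/(k+1)$ (Theorem 3.7). The constant does not depend on the condition number, the angles between inputs, or the size of the noise. For generic inputs, a *single* noisy input is enough.
2. The stationary law is within $O(\sqrt\eta)$ of a Gaussian in total variation. After rescaling, its density converges together with every derivative (Theorem 3.9).

We do not treat dimension one, datasets without a repeated input, or non-quadratic losses, and we do not compute $c(n)$.

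**Outline of our techniques.** Our use of reversibility echoes Schwartzman's analysis of SGD [4], which builds on the entropy compression method of Moser and Tardos [5]. Small gradient steps are reversible. So if the current state helps to identify the last random choice, we can undo that choice and repeat, which compresses the random string. Such a situation cannot persist. In [4] the state is the model, and the identifying signal is the accuracy on the last batch.

We consider a different state, a Fourier frequency $\xi$, on which the SGD steps act by invertible matrices. A noisy label damps the Fourier transform unless a certain linear function of $\xi$ is nearly an integer. Call such frequencies *resonant*. If the stationary law is not smooth, the walk on frequencies must linger at large resonant frequencies.

For a toy example, suppose there are four moves, closed under inversion, and a function $N$ that is doubled by at least three of them at every point of some set. After a doubling move, the only move that fails to double $N$ is the one leading back. The state thus reveals the last move with probability at least $3/4$, and the walk cannot linger in the set. For integer data and $\eta=1/q$, a natural candidate for $N$ is the $q$-adic norm, since an integer frequency tends to use up its factors of $q$.

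Most of the work is to build $N$ for arbitrary real data. We obtain two cases. In the first, the last move can be decoded, so this case is rare. In the second, multiplying the frequency by a fixed small number brings it closer to the integer lattice. This cannot go on forever, because a large vector that is repeatedly shrunk eventually lands in a fixed small annulus around the origin.

**Related work.** Weak convergence of the rescaled stationary law to a Gaussian is classical [6, 7], and Wasserstein bounds appear in [8, 9]. Li and Wu [10] obtain convergence in total variation for regression with Gaussian errors, where the noise already has a density.

Bernoulli convolutions have densities for almost every parameter in $(1/2,1)$ [11] and for certain algebraic parameters [12]. They are singular for reciprocals of Pisot numbers [3] and, by a recent preprint, of quartic Salem numbers [13].

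The closest results are due to Lindenstrauss and Varjú [14] and to Kittle and Kogler [15]. The first gives smooth densities for self-similar measures whose rotation parts have a spectral gap. The second gives absolute continuity under a separation condition, which is verified for algebraic parameters. Both concern similarities, which the SGD maps are not. For self-affine measures, Li and Sahlsten [16] prove Fourier decay with some positive exponent, which does not give a density.

Several of our tools come from elsewhere:

- Smoothness is deduced from a high-frequency spectral gap in [14, 17].
- Almost invariant measures on characters are ruled out by ping-pong in Burger's and Shalom's proofs of relative property (T) [18, 19]. Claim 3.2 is a relative of their argument.
- Chen, Hurtado and Lee [21] used almost laws [20] to obtain bounds that are uniform over linear groups, in their proof of Breuillard's height gap theorem.
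- The Vandermonde polynomial in Claim 3.8 is familiar from work on the Erdős–Szekeres product problem, and Theorem 3.9 uses the generator form of Stein's method.

**Structure of the paper.** Section 2 collects definitions and quoted facts. Section 3 proves smoothness, then the Gaussian approximation, and finally the optimality of both.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean and operator norms, and $\mathrm e(s)=e^{2\pi \sqrt{-1}s}$. For $v$ in $\mathbb R$ or $\mathbb R^2$, $\|v\|$ is the distance from $v$ to the integer lattice. It is subadditive. If $q\in\mathbb N$ and $q\|v\|\le1/2$, then $\|qv\|=q\|v\|$.

**SGD.** Fix $\lambda\ge0$, let $f_i(W)=\frac12(\langle W,x_i\rangle-y_i)^2+\frac\lambda2|W|^2$, and set
$$H_i=x_ix_i^\top+\lambda I,\qquad H=\tfrac1n\textstyle\sum_iH_i,\qquad L=\max_i|H_i|,\qquad A_i=I-\eta H_i.$$
A step picks $i\in[n]$ uniformly and maps $W$ to $A_iW+\eta y_ix_i$. We take $0<\eta<1/L$, so that every step is reversible. The inputs always span $\mathbb R^d$, so $H\succ0$.

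Let $W^*$ minimize $\sum_if_i$, and let $q_i=\nabla f_i(W^*)$, so $\sum_iq_i=0$. In the variable $Y=(W-W^*)/\sqrt\eta$, a step is $Y\mapsto A_iY-\sqrt\eta\,q_i$.

**Lemma 2.1.** *There is a unique stationary law $\mu$. For a fixed dataset and every $m$, it satisfies $\mathbb E|Y|^m=O(1)$ as $\eta\to0$.*

*Proof.* Since $0\preceq A_i\preceq I$, we have $\mathbb E|A_iv|^m\le|v|^{m-2}\langle v,(I-\eta H)v\rangle$ for $m\ge2$. Hence two runs with the same samples contract in $L^m$. This gives existence, uniqueness and finite moments. For even $m$ and small $\eta$, a Taylor expansion shows that the next iterate $Y'$ satisfies $\mathbb E[|Y'|^m\mid Y]\le(1-c\eta)|Y|^m+C\eta$. Take expectations under the stationary law. ∎

**Almost invariant measures.** A finite measure $\nu$ is *$\epsilon$-invariant* under an invertible matrix $A$ if $|\nu(AE)-\nu(E)|\le\epsilon$ for every Borel set $E$. In that case, composing a $[0,1]$-valued function with $A^{\pm1}$ changes its integral by at most $\epsilon$. A measure that is $\epsilon$-invariant under several matrices is $\ell\epsilon$-invariant under every word of length $\ell$ in them and their inverses.

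**Words and traces.** For $g,h\in SL_2(\mathbb C)$, let $z=(z_1,z_2,z_3)=(\operatorname{tr}g,\operatorname{tr}h,\operatorname{tr}gh)$. The Cayley–Hamilton theorem gives $a+a^{-1}=(\operatorname{tr}a)I$ for $a\in SL_2$, and also
$$gh+hg=z_2g+z_1h+(z_3-z_1z_2)I.$$
So for each word $w$ in the free group $F_2$, the matrix $w(g,h)$ is a combination of $\mathcal B=\{I,g,h,gh\}$ with coefficients in $\mathbb Z[z]$ that depend only on $w$. Its trace is a polynomial $\tau_w\in\mathbb Z[z]$. For the commutator, this polynomial is $z_1^2+z_2^2+z_3^2-z_1z_2z_3-2$.

Let $U_r$ be the monic Chebyshev polynomial of degree $r$, defined by
$$U_r(s+s^{-1})=\frac{s^{r+1}-s^{-r-1}}{s-s^{-1}}.$$
It has integer coefficients and its roots lie in $[-2,2]$. As $r\to\infty$, $|U_r|\to\infty$ uniformly on compact subsets of $\mathbb C\setminus[-2,2]$. If $a\in SL_2$ has trace $\tau$, then $a^{r+1}=U_r(\tau)a-U_{r-1}(\tau)I$. Hence, if $a,b\in SL_2$ have the same trace $\tau$,
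$$(a^{-1}-b^{-1})(a^{r+1}-b^{r+1})=U_r(\tau)\,(2-\operatorname{tr}a^{-1}b)\,I.\tag{1}$$

**Quoted facts.**

- **(F1)** (Thom [20]) For every $\epsilon>0$ there is a word $w\ne1$ with $|w(g,h)-I|\le\epsilon$ for all $g,h\in SU(2)$.
- **(F2)** (Schottky groups) There are $g,h\in SL_2(\mathbb R)$ with $|\operatorname{tr}w(g,h)|>2$ for all $w\ne1$.
- **(F3)** (See [22]) A proper algebraic subgroup of $SL_2(\mathbb C)$ is finite, or preserves a line, or preserves a pair of lines.
- **(F4)** (Gelfand) In a commutative complex Banach algebra, $\lim_j|t^j|^{1/j}$ is the supremum of $|\varphi(t)|$ over the characters $\varphi$.

## 3 Smoothness guarantees for SGD

**Assumptions.**

1. *Noisy labels.* After relabeling, $x_1,\dots,x_d$ form a basis, and for each $i\le d$ the dataset also contains a point $(x_i,y_i')$ with $y_i'\ne y_i$.
2. *No isolated direction.* For each $i\le d$, some input $x_j$ is neither parallel nor orthogonal to $x_i$.

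If Assumption 2 fails for $x_i$, then $\langle W,x_i\rangle$ evolves on its own as a one-dimensional SGD.

**A measure on frequencies.** Let $\hat\mu(\xi)=\int\mathrm e(\langle\xi,W\rangle)\,d\mu(W)$. For $i\le d$ let $u_i(\xi)=\eta(y_i-y_i')\langle\xi,x_i\rangle$. Given $s\ge0$ and $R\ge1$, define
$$\chi(\xi)=\frac{(1+\sqrt\eta|\xi|)^s}{(1+|\xi|/R)^{s+d}},\qquad Z_R=\int|\hat\mu|^2\chi^2,\qquad\phi=\frac{\hat\mu\chi}{\sqrt{Z_R}},\qquad d\nu_R=|\phi|^2d\xi.$$
Let $Z_\infty=\int|\hat\mu|^2(1+\sqrt\eta|\xi|)^{2s}$. If a set $E$ satisfies $\nu_R(E)\ge1/2$ for all $R$, then monotone convergence gives
$$Z_\infty\le2\int_E(1+\sqrt\eta|\xi|)^{2s}d\xi.\tag{2}$$
Our goal is to find a bounded set of this kind. Define unitary operators on $L^2(\mathbb R^d)$ by
$$\mathcal U_i\phi(\xi)=\sqrt{\det A_i}\;\mathrm e(\eta y_i\langle\xi,x_i\rangle)\,\phi(A_i\xi),$$
and let $\mathcal U$ be their average.

**Claim 3.1.** *Suppose $4\eta L(s+d)\le1$, and let $\epsilon=8\sqrt{n\eta L(s+d)}$. Then $\|\phi-\mathcal U\phi\|_{L^2}\le8\eta L(s+d)$, the measure $\nu_R$ is $\epsilon$-invariant under every $A_i$, and $\int\|u_i\|^2d\nu_R\le\epsilon^2/16$ for $i\le d$.*

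*Proof.* Stationarity says that $\phi=\frac1n\sum_im_i\,\mathcal U_i\phi$, where $m_i(\xi)=\chi(\xi)/(\chi(A_i\xi)\sqrt{\det A_i})$. The eigenvalues of $A_i$ lie in $[1-\eta L,1]$. So $|\ln m_i|\le4\eta L(s+d)$ and $|m_i-1|\le8\eta L(s+d)$, which proves the first bound. By unitarity,
$$\tfrac1n\textstyle\sum_i\|\mathcal U_i\phi-\phi\|_{L^2}^2=2\operatorname{Re}\langle\phi-\mathcal U\phi,\phi\rangle,\tag{3}$$
so $\|\mathcal U_i\phi-\phi\|_{L^2}\le\epsilon/2$ for each $i$. Invariance follows because $\nu_R(A_iE)=\int_E|\mathcal U_i\phi|^2$.

The operators of $(x_i,y_i)$ and $(x_i,y_i')$ differ by the factor $\mathrm e(u_i)$. Hence $\|(\mathrm e(u_i)-1)\phi\|_{L^2}\le\epsilon$. Finally, $|\mathrm e(u)-1|\ge4\|u\|$. ∎

We now show that a measure with these properties cannot put much mass far from the origin. We first work in $\mathbb R^2$, with a pair $g,h\in SL_2(\mathbb R)$.

**Notations.** Let $w_1,\dots,w_4$ be the words $g$, $h$, $gh$, $ghg^{-1}h^{-1}$, and let $\tau_i=\tau_{w_i}$. Pick a conjugate $w_i'$ of $w_i$ different from $w_i^{\pm1}$. The set $E_i=\{w_i^{\pm1},w_i'^{\pm1}\}$ consists of four words of trace $\tau_i$. Set
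$$\Delta=\prod_{i=1}^4\ \prod_{\{a,b\}\subset E_i,\ a\ne b}(2-\tau_{a^{-1}b})\in\mathbb Z[z].$$

Let $\mathcal Z$ be the set of $z\in\mathbb C^3$ at which all four $\tau_i$ lie in $[-2,2]$. Such a $z$ is real, and the inequality $\tau_4\le2$ reads $(z_1z_2-2z_3)^2\le(4-z_1^2)(4-z_2^2)$. So there are unit quaternions with real parts $z_1/2$ and $z_2/2$ whose imaginary parts have inner product $(z_1z_2-2z_3)/4$. In other words, $z$ is the trace vector of a pair in $SU(2)$. By (F1) we can fix a word $w_0\ne1$ such that
$$t=(2-\tau_{w_0})\,\Delta\qquad\text{satisfies }|t|\le1/20\text{ on }\mathcal Z.$$
The polynomial $t$ vanishes at $(2,2,2)$. By (F2), it does not vanish identically on pairs in $SL_2$.

Through Claim 3.5, we fix $g,h\in SL_2(\mathbb R)$ with $0<|t|\le1/2$, and we evaluate words and polynomials at this pair. *All constants are independent of $g$ and $h$.* For $v\in\mathbb R^2$ define
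$$N_0(v)=\sup_{\beta\in\mathbb Z_{\ge0}^3,\ B\in\mathcal B}10^{-|\beta|}\,\|z^\beta Bv\|\in[0,1],\qquad|\beta|=\beta_1+\beta_2+\beta_3.$$
Expanding each $Bw$ in terms of $\mathcal B$, we see that $N=N_0$ satisfies
$$N(v\pm v')\le N(v)+N(v'),\qquad N(z_iv)\le10N(v),\qquad N(wv)\le C_wN(v),\tag{4}$$
where $C_w\ge1$ depends only on the word $w$. In particular, $N_0(tv)\le e^{C_0}N_0(v)$ for an absolute constant $C_0\ge1$. If $v\ne0$, then $\|t^kv\|>0$ for large $k$, so $N_0(v)>0$.

Let $\sigma_i=\Delta\,U_r(\tau_i)$ for $i=1,\dots,4$. The integer $r$ is an absolute constant, chosen in Claim 3.3. By (1), there is a constant $D\ge1$, *independent of $r$*, such that every $N$ satisfying (4) obeys
$$N(\sigma_iv)\le\tfrac D2\max\{N(a^{r+1}v),N(b^{r+1}v)\}\qquad\text{for distinct }a,b\in E_i.\tag{5}$$
For $i=1,\dots,4$ define
$$N_i(v)=\sup_{k\ge0}D^{-k}N_{i-1}(\sigma_i^kv).$$
Scalars commute with matrices, so each $N_i$ satisfies (4) with the same constants. Moreover $\|\cdot\|\le N_0\le\dots\le N_4\le1$, and $N_4(\sigma_iv)\le DN_4(v)$ for all $i$.

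**Case 1: $N_4/N_0$ is large.** Here the state reveals the last move, and so this case is rare.

**Claim 3.2.** *There is a constant $C_1$, and for every $p>0$ a constant $K$, with the following property. Every finite measure $\nu$ on $\mathbb R^2\setminus\{0\}$ that is $\epsilon$-invariant under $g$ and $h$ satisfies*
$$\nu(N_4>KN_0)\le p\,\nu(\mathbb R^2)+C_1\epsilon.$$

*Proof.* Fix $i$. The four moves $\Gamma=\{a^{r+1}:a\in E_i\}$ are closed under inversion. Let $\ell$ bound their lengths and let $\Lambda$ bound the constants $C_\gamma^2$ for $\gamma\in\Gamma$, uniformly in $i$. Put $\Omega_k=\{N_i>\Lambda^kN_{i-1}\}$. By (4), every move maps $\Omega_{k+1}$ into $\Omega_k$.

We have $N_i(v)=\max\{N_{i-1}(v),N_i(\sigma_iv)/D\}$. So $N_i(\sigma_iv)=DN_i(v)$ for $v\in\Omega_0$. By (5), at most one move $\gamma$ then has $N_i(\gamma v)<2N_i(v)$. Therefore the four sets
$$G_\gamma=\{v\in\Omega_0:N_i(\gamma^{-1}v)<2N_i(v)\}$$
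are disjoint. They define the decoder: on $G_\gamma$ it guesses that the last move was $\gamma$.

If $v\in\Omega_{k+1}$, at least three moves satisfy $N_i(\gamma v)\ge2N_i(v)$. For each of them, $\gamma v\in\Omega_k\cap G_\gamma$. Since the moves are invertible and nearly preserve $\nu$,
$$3\nu(\Omega_{k+1})\le\sum_{\gamma\in\Gamma}\nu\big(\gamma^{-1}(\Omega_k\cap G_\gamma)\big)\le\nu(\Omega_k)+4\ell\epsilon.$$
Each decoded move thus saves a factor of three, and $\nu(\Omega_k)\le3^{-k}\nu(\mathbb R^2)+2\ell\epsilon$. Choose $k$ with $4\cdot3^{-k}\le p$, set $K=\Lambda^{4k}$, and sum over $i$. ∎

**Case 2: $N_4/N_0$ is small.** Here a power of $t$ brings $v$ closer to the lattice. We need an algebraic claim first. A *representation* of a polynomial in $z$ is a finite sum $\sum c_{\alpha\beta}\sigma^\alpha z^\beta$ identically equal to it. Its *cost* is $\sum|c_{\alpha\beta}|D^{|\alpha|}10^{|\beta|}$. If a polynomial $F$ has a representation with integer coefficients and cost $c$, then $N_4(Fv)\le cN_4(v)$.

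**Claim 3.3.** *We can choose $r$ so that the following hold for all large $j$.*

*(a) For $i\le3$, the polynomial $t^jz_i^{rj}$ has an integer representation of cost at most $9^{-j}10^{rj}$.*

*(b) The polynomial $t^j$ has a rational representation of cost at most $9^{-j}$.*

*Proof.* (a) Since $U_r$ is monic, there is a unique expansion $z_i^{rj}=\sum_{k=0}^jc_k(z_i)U_r(z_i)^k$ with $\deg c_k<r$, and the $c_k$ have integer coefficients.

To bound them, expand $z_i^{rj}$ by Newton's interpolation formula, with nodes that run cyclically through the roots of $U_r$. The nodes lie in $[-2,2]$, so the divided difference of order $l$ is at most $\binom{rj}{l}2^{rj-l}$ in absolute value. The corresponding basis polynomial is $U_r^{\lfloor l/r\rfloor}$ times fewer than $r$ linear factors, each of cost at most $12$. So the costs of the $c_k$ add up to at most $3^{rj}12^r$. Consequently
$$t^jz_i^{rj}=\sum_{k=0}^jc_k(z_i)\,(2-\tau_{w_0})^j\Delta^{j-k}\sigma_i^k$$
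has cost at most $C^j3^{rj}12^r$, where $C$ does not depend on $r$. It suffices to take $r$ with $C\,(0.3)^r\le1/10$.

(b) The infimum of the costs of complex representations is a submultiplicative seminorm on $\mathbb C[z]$. Dividing by its null space and completing gives a Banach algebra. Every character is evaluation at a point $z$ with $\max_i|z_i|\le10$ and $\max_i|\sigma_i(z)|\le D$.

Consider the compact set $\{z:\max_i|z_i|\le10,\ |t(z)|\ge1/10\}$. On it, $|\Delta|$ is bounded away from zero. The set is disjoint from $\mathcal Z$, so $\max_i\operatorname{dist}(\tau_i,[-2,2])$ is also bounded away from zero. For large $r$, therefore, $\max_i|\sigma_i|>D$ on this set, and it contains no character.

By (F4), for large $j$ the polynomial $t^j$ has a complex representation of cost below $9^{-j}$. Take real parts of its coefficients. They solve a finite rational linear system, so they can be approximated by a rational solution. ∎

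**Claim 3.4.** *For every $K$ there are $j\ge1$ and $\delta>0$ such that, if $N_4(v)\le KN_0(v)$ and $N_0(v)\le\delta$, then $N_0(t^jv)\le e^{-2j}N_0(v)$.*

*Proof.* Choose $j$ so large that Claim 3.3 applies and $9^{-j}K\max_{B\in\mathcal B}C_B\le e^{-2j}$. Let $q$ be a common denominator of the representation in (b). Choose $\delta$ with $q\,10^{3rj}e^{C_0j}\delta\le1/2$. It is enough to show that each $v'=z^\beta t^jBv$ satisfies
$$\|v'\|\le10^{|\beta|}9^{-j}N_4(Bv).$$
If some $\beta_i\ge rj$, this follows from (a). Otherwise $\|v'\|\le10^{3rj}N_0(t^jv)\le1/(2q)$. Then $\|v'\|=\|qv'\|/q$, and we apply the integer representation of $qt^j$ given by (b). ∎

**Bounding the frequency.** We now combine the two cases along the sequence $u,t^ju,t^{2j}u,\dots$. A union bound is not available, since the relevant part of this sequence can be arbitrarily long. Instead we select one term by a smoothed first-passage rule, which preserves almost invariance.

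**Claim 3.5.** *There is an absolute constant $C$, and for every $\zeta>0$ an $\epsilon>0$, with the following property. Let $0<|t|\le1/2$ and $M=\exp(C\ln^2(1/|t|))$. If a probability measure $\nu$ on $\mathbb R^2$ is $\epsilon$-invariant under $g$ and $h$, and $\int\|u\|\,d\nu\le\epsilon$, then $\nu(|u|\ge M)\le\zeta$.*

*Proof.* Take $K$ from Claim 3.2 with $p=1/(20C_0)$, and then $j,\delta$ from Claim 3.4. Let $T=t^j$ and $C=(j+1)^2$. We will choose small parameters $\kappa\le1/(4jC_0)$ and $\theta\le1/2$ at the end. For $u\ne0$ and $k\ge0$ set
$$b_k=\big(e^kN_0(T^ku)\big)^\kappa,\qquad S_k=\theta+b_0+\dots+b_k,\qquad\omega_k=\frac\theta{S_{k-1}}-\frac\theta{S_k}=\frac{\theta b_k}{S_{k-1}S_k},$$
where $S_{-1}=\theta$. Note that $\sum_k\omega_k\le1$. Define
$$\nu'(E)=\int_{u\ne0}\sum_k\omega_k(u)\mathbf 1_E(T^ku)\,d\nu(u),\qquad m=\nu'(\mathbb R^2),\qquad m_0=\int_{u\ne0}\omega_0\,d\nu.$$

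*Large frequencies contribute to $m$.* Let $|u|\ge M$, and let $k$ be the first index with $|T^ku|\le1/2$. Then $N_0(T^ku)\ge|T^ku|>|T|/2$. Also $\ln M\ge\ln^2(2/|T|)$, so $k\ge\ln(2/|T|)$. Hence $b_k\ge1$ and $\sum_k\omega_k\ge1-\theta$. This gives $\nu(|u|\ge M)\le2m$, and it remains to bound $m$.

*The first weight is small.* Since $\tau_wI=w+w^{-1}$, the matrix $z^\beta B$ is a sum of $2^{|\beta|}$ words of length at most $2|\beta|+2$. Thus
$$\int N_0\,d\nu\le4\sum_\beta5^{-|\beta|}(2|\beta|+3)\epsilon=C_2\epsilon.$$
As $\omega_0\le N_0^\kappa/\theta$, Jensen's inequality gives $m_0\le(C_2\epsilon)^\kappa/\theta$.

*The measure $\nu'$ is almost invariant.* Let $C_3$ bound $C_\gamma$ for $\gamma\in\{g^{\pm1},h^{\pm1}\}$. Replacing $u$ by $\gamma u$ changes each $b_k$ and $S_k$ by a factor of at most $C_3^\kappa$, and each $\omega_k$ by a factor of at most $C_3^{3\kappa}$. The integrand defining $\nu'(E)$ lies in $[0,1]$. So $\nu'$ is $\epsilon'$-invariant with $\epsilon'=\epsilon+C_3^{3\kappa}-1$.

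*Few points are bad.* Call $v$ *bad* if $N_4(v)>KN_0(v)$ or $N_0(v)>\delta$. The ratio $b_{k+1}/b_k$ equals $\psi(T^ku)$, where $\psi(v)=(eN_0(Tv)/N_0(v))^\kappa$. We always have
$$\psi\le e^{2\kappa jC_0}\le1+4\kappa jC_0\le2.$$
If $k\ge1$ and $N_0(T^ku)>\delta$, then $S_{k-1}\ge b_k/2>\delta^\kappa/2$. By telescoping, all such $k$ together have weight at most $2\theta\delta^{-\kappa}$. Applying Claim 3.2 to $\nu'$, we get
$$\nu'(\text{bad})\le pm+C_1\epsilon'+2\theta\delta^{-\kappa}+m_0.\tag{6}$$

*Conclusion.* Since $\omega_{k+1}/\omega_k\le b_{k+1}/b_k$, we have $m-m_0\le\int\psi\,d\nu'$. At points that are not bad, Claim 3.4 gives $\psi\le e^{-\kappa j}\le1-\kappa j/2$. Therefore
$$m-m_0\le m-\tfrac12\kappa jm+5\kappa jC_0\,\nu'(\text{bad}).$$
Substituting (6) and the value of $p$,
$$m\le20C_0\big(C_1\epsilon'+2\theta\delta^{-\kappa}+m_0\big)+4m_0/\kappa.$$
Choosing first $\kappa$, then $\theta$, and then $\epsilon$ small makes this at most $\zeta/2$. ∎

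We transfer this bound to the matrices of SGD.

**Corollary 3.6.** *For every $\zeta>0$ there is an $\epsilon_1>0$ with the following property. Let $x_i,x_j$ be neither parallel nor orthogonal, let $a',a''$ be a basis of their span, and let $\pi(\xi)=(\langle\xi,a'\rangle,\langle\xi,a''\rangle)$. If $\eta L\le\epsilon_1$, there is a finite $M$ such that $\nu(|\pi|\ge M)\le\zeta$ for every probability measure $\nu$ that is $\epsilon_1$-invariant under $A_i,A_j$ and has $\int\|\pi\|\,d\nu\le\epsilon_1$. For a fixed dataset, $\ln M=O(\ln^2(1/\eta))$ as $\eta\to0$.*

*Proof.* The matrices $A_i,A_j$ preserve the plane $\Pi=\operatorname{span}(x_i,x_j)$ and its complement $\Pi^\perp=\ker\pi$. So $\pi A_i=P\pi$ and $\pi A_j=Q\pi$, where the pair $(P,Q)$ is conjugate to $(A_i|_\Pi,A_j|_\Pi)$. Let $\tilde P,\tilde Q$ be the positive multiples of $P,Q$ with determinant one.

In $\Pi$, the eigenlines of $A_i$ are the line of $x_i$ and its perpendicular, and likewise for $A_j$. These four lines are distinct. Also, $\tilde P$ and $\tilde Q$ have trace greater than $2$, so they have infinite order and cannot swap two lines. By (F3), they generate a Zariski dense subgroup of $SL_2(\mathbb C)$. Its commutator subgroup is then Zariski dense as well.

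For $w,w'\in[F_2,F_2]$, let $t_{w,w'}$ be the value of $t$ at the pair $(w(P,Q),w'(P,Q))$. This pair lies in $SL_2(\mathbb R)$ and is unchanged by rescaling $P$ and $Q$. By density, some $t_{w,w'}$ is nonzero.

Each $t_{w,w'}$ is a universal polynomial in the trace vector of $(\tilde P,\tilde Q)$, and it vanishes at $(2,2,2)$. By Hilbert's basis theorem, a fixed finite list of these polynomials generates the same ideal as all of them. So some member of the list is nonzero at our pair. All members are at most $1/2$ in absolute value once $\eta L$ is below an absolute constant. Choose the member of largest absolute value, and apply Claim 3.5 to the image of $\nu$ under $\pi$. The words in the list have bounded length, so $\epsilon_1$ depends only on $\zeta$.

For a fixed dataset, the members of the list are rational functions of $\eta$, not all zero. The largest is therefore at least $\eta^{O(1)}$, which gives the bound on $M$. ∎

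We can now state the first main theorem.

**Theorem 3.7.** *For every $n$ there is a $c(n)>0$ such that the following holds. Under Assumptions 1 and 2, if $k\ge0$ is an integer and $0<\eta L\le c(n)/(k+1)$, then the stationary law of SGD has a $C^k$ density.*

*Proof.* Take $s=k+d$ and $\zeta=1/(4d)$, and recall that $d\le n$. For $i\le d$, take $j$ from Assumption 2 and let $\pi(\xi)=(u_i(\xi),u_i(A_j\xi))$. This has the form required by Corollary 3.6, since $x_i$ and $A_jx_i$ form a basis of $\operatorname{span}(x_i,x_j)$. Claim 3.1 gives $\int\|\pi\|\,d\nu_R\le2\epsilon$. So for small $c(n)$ there are numbers $M_i$, independent of $R$, with
$$\nu_R\big(|u_i|\ge M_i\text{ for some }i\le d\big)\le1/4.\tag{7}$$
The complement of this event is bounded, so $Z_\infty<\infty$ by (2). By Cauchy–Schwarz, $(1+|\xi|)^k\hat\mu$ is integrable. Fourier inversion completes the proof. ∎

**One noisy input can be enough.** Theorem 3.7 also holds under the following assumptions: $d\ge2$, the inputs are nonzero and span $\mathbb R^d$, they cannot be split into two mutually orthogonal groups, and $x_1$ is noisy.

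To see this, let $a=\eta(y_1-y_1')x_1$. A subspace invariant under all the $A_i$ contains every input that is not orthogonal to it, so it is $0$ or $\mathbb R^d$. Hence the vectors $Aa$, with $A$ a product of fewer than $d$ of the $A_i$, span $\mathbb R^d$. Every $x_i$ has a partner $x_j$ that is neither parallel nor orthogonal to it, and
$$A_iA_j-A_jA_i=\eta^2\langle x_i,x_j\rangle(x_ix_j^\top-x_jx_i^\top)$$
maps $\mathbb R^d$ onto their span. So two vectors of the form $(A_iA_j-A_jA_i)Aa$ give a basis $a',a''$ of this span. The proof of Claim 3.1 gives $\int\|\pi\|\,d\nu_R\le4(d+2)\epsilon$ for this basis. We apply Corollary 3.6 to $d$ such planes that together span $\mathbb R^d$, and conclude as before.

### 3.1 Gaussian approximation in total variation

We now fix a dataset satisfying Assumptions 1 and 2, and let $\eta\to0$. Constants may depend on the dataset. Let $\rho_\eta$ be the stationary density of $Y$. We first make the smoothness uniform in $\eta$.

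**Claim 3.8.** *For every $s$, $\int|\hat\rho_\eta|^2(1+|\xi|)^{2s}d\xi=O(1)$.*

*Proof.* Let $u_*=\max_{i\le d}|u_i|$, so that $u_*\asymp\eta|\xi|$. We will show that, uniformly in $R$,
$$\nu_R(u_*>1/2)\le1/4+o(1).\tag{8}$$
Claim 3.1 gives $\int\|u_i\|^2d\nu_R=O(\eta)$, so $\nu_R(C\sqrt\eta<u_*\le1/2)\le1/8$ for a large constant $C$. Given (8), we can then use a ball of radius $O(\eta^{-1/2})$ in (2). This yields $Z_\infty=O(\eta^{-d/2})$, which is the claim after rescaling.

By (7), it remains to show that two ranges of frequencies have mass $o(1)$.

*The range $1/2<u_*\le\eta^{-0.05}$.* Let $k=\lceil\eta^{-0.9}\rceil$. Since $\mathcal U$ is a contraction, $\|\phi-\mathcal U^k\phi\|_{L^2}=O(k\eta)$. As in (3), the average of $\|\mathcal U_{i_1}\cdots\mathcal U_{i_k}\phi-\phi\|_{L^2}^2$ over all sequences is $O(\eta^{0.1})$. Most sequences contain every index at least $k/(2n)$ times. So for one such sequence, $\nu_R$ is $O(\eta^{0.05})$-invariant under
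$$A=A_{i_k}\cdots A_{i_1}=I-\eta\textstyle\sum_lH_{i_l}+O(\eta^{0.2}).$$
Here $\frac k2H\preceq\sum_lH_{i_l}\preceq kLI$, so $|A\xi-\xi|\asymp\eta^{0.1}|\xi|$. For $\xi$ in our range, some $i$ therefore has
$$c\eta^{0.1}\le|u_i(A\xi)-u_i(\xi)|\le C\eta^{0.05}.$$
Then $\|u_i(\xi)\|$ or $\|u_i(A\xi)\|$ is at least $c\eta^{0.1}/2$. By Markov's inequality and invariance, this event has mass $O(\eta^{0.05})$.

*The range $\eta^{-0.05}\le|u_i|\le M_i$.* We have $u_i(A_i\xi)=\alpha u_i(\xi)$, where $\alpha=1-\eta(|x_i|^2+\lambda)$. Let $J=\eta^{-0.49}$. For $0\le l\le3J$, Claim 3.1 gives
$$\nu_R(\|\alpha^lu_i\|>\eta^{0.49})=O(\eta^{0.02}+l\sqrt\eta)=O(\eta^{0.01}).$$
Call $F\in\mathbb Z[X]$ *short* if its degree is at most $3J$ and the absolute values of its coefficients sum to at most $\eta^{-0.005}$. For a short $F$, we get $\|F(\alpha)u_i\|\le\eta^{0.485}$ outside a set of mass $O(\eta^{0.005})$.

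Define the *exponent* of $F$ as $\log_\eta|F(\alpha)|$. Suppose that a short $F$ has exponent in $[a+0.11,a+0.47]$. On the window $\eta^{-a}\le|u_i|\le\eta^{-a-0.1}$ we have $\eta^{0.47}\le|F(\alpha)u_i|\le\eta^{0.01}$. So this window has mass $O(\eta^{0.005})$. Our range is covered by $O(\ln(1/\eta))$ windows with $0.05\le a\le a_{\max}=O(\ln(1/\eta))$. It thus suffices to find such an $F$ for each $a$.

The Vandermonde polynomial
$$V_m=\prod_{0\le l<l'\le m}(X^{l'}-X^l)=\det(X^{ll'})_{0\le l,l'\le m}$$
has degree at most $m^3$, and the absolute values of its coefficients sum to at most $(m+1)!$. For $m=O(\sqrt{\ln(1/\eta)})$, each of its factors has exponent $1+o(1)$. Consider the polynomials $V_m(1-X)^l$ with $m$ in this range and $0\le l\le2m+2$. Their exponents start at $0$, reach beyond $a_{\max}+1$, and have gaps of at most $1+o(1)$. Their degrees and absolute coefficient sums are $\eta^{-o(1)}$.

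Multiply each of them by one or two factors $1-X^l$ with $1\le l\le J$. The products are short. Since $1-\alpha^l\asymp l\eta$, the added exponents are $o(1)$-dense in $[0.51,1]\cup[1.02,2]$. So the exponents of the products start at $0.51+o(1)$ and have gaps of at most $0.03$ up to $a_{\max}+1$. Every required interval contains one. This proves (8). ∎

Let $G=\frac1n\sum_iq_iq_i^\top$. It is positive definite, because the differences of the $q_i$ include nonzero multiples of $x_1,\dots,x_d$. Let $\Sigma$ solve $H\Sigma+\Sigma H=G$, and let $\rho_0$ be the density of $\mathcal N(0,\Sigma)$. The second main theorem is the following.

**Theorem 3.9.** *Under Assumptions 1 and 2, as $\eta\to0$,*
$$\int(1+|y|)^6\,|\rho_\eta(y)-\rho_0(y)|\,dy=O(\sqrt\eta).$$
*In particular, $d_{TV}\big(\mu,\mathcal N(W^*,\eta\Sigma)\big)=O(\sqrt\eta)$. Moreover, $\rho_\eta\to\rho_0$ in $C^k(\mathbb R^d)$ for every $k$.*

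*Proof.* By Claim 3.8, for each $k$ the density $\rho_\eta$ is bounded in $C^k$ for small $\eta$. On a unit ball we have the interpolation inequality
$$\|\rho\|_{C^k}\le C\|\rho\|_{L^1}^\vartheta\|\rho\|_{C^{k+1}}^{1-\vartheta},\qquad\vartheta=1/(k+d+1).\tag{9}$$
Together with Lemma 2.1, it shows that each fixed derivative of $\rho_\eta$ is $O((1+|y|)^{-m})$ for every $m$, uniformly in small $\eta$. Stationarity reads
$$\rho_\eta(y)=\tfrac1n\textstyle\sum_i(\det A_i)^{-1}\rho_\eta\big(A_i^{-1}(y+\sqrt\eta\,q_i)\big).$$
The argument on the right is $y+\sqrt\eta\,q_i+\eta H_iy+O(\eta^{3/2}(1+|y|))$, and $(\det A_i)^{-1}=1+\eta\operatorname{tr}H_i+O(\eta^2)$. We expand to second order, use $\sum_iq_i=0$, and divide by $\eta$. This gives, for every $m$,
$$\mathcal L^*\rho_\eta:=\operatorname{div}(\rho_\eta Hy)+\tfrac12\operatorname{tr}(G\nabla^2\rho_\eta)=O\big(\sqrt\eta\,(1+|y|)^{-m}\big).$$

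Here $\mathcal L^*$ is the adjoint generator of the Ornstein–Uhlenbeck process $dY=-HY\,ds+G^{1/2}dB$, whose stationary density is $\rho_0$. Let $P_s$ be its semigroup. Take $\varphi\in C_c^\infty$ with $|\varphi|\le(1+|y|)^6$, and let $\bar\varphi=\int\varphi\rho_0$. The process is exponentially ergodic in weighted total variation [23], meaning that $|P_s\varphi(y)-\bar\varphi|\le Ce^{-cs}(1+|y|)^6$ uniformly in $\varphi$. Integrating by parts,
$$\int\varphi\,(\rho_\eta-\rho_0)=-\int_0^\infty\!\!\int(P_s\varphi-\bar\varphi)\,\mathcal L^*\rho_\eta\,dy\,ds=O(\sqrt\eta).$$
Taking the supremum over $\varphi$ proves the first statement. The last statement follows by applying (9) to $\rho_\eta-\rho_0$. ∎

### 3.2 Optimality of the dependence on $\eta$

We finish by showing that neither order can be improved in general.

**Claim 3.10.** *If $\lambda>0$ and $\mu$ has a $C^k$ density, then $k+d\le\ln n/(\eta\lambda)$.*

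*Proof.* Every step contracts distances by a factor of at most $e^{-\eta\lambda}$. So the support of $\mu$ is compact, and it is the union of its images under the $n^l$ sequences of $l$ steps. Let $W$ be a boundary point of the support. It lies in one of these images, so a ball around $W$ of radius $O(e^{-\eta\lambda l})$ has mass at least $n^{-l}$.

The density and its derivatives up to order $k$ vanish at $W$, so the same ball has mass $O(e^{-\eta\lambda l(k+d)})$. Let $l\to\infty$. ∎

**Claim 3.11.** *Let $\lambda=0$, and let each of the inputs $(1,0)$ and $(1,1)$ appear with the three labels $1,1,-2$. Then the total variation distance in Theorem 3.9 is $\Omega(\sqrt\eta)$.*

*Proof.* Here $W^*=0$ and $\mathbb EY=0$. The label is independent of the input, with mean $0$ and third moment $-2$. By stationarity, the tensor $\mathcal T=\mathbb EY^{\otimes3}$ satisfies
$$(I-\mathbb EA_i^{\otimes3})\,\mathcal T=-2\eta^{3/2}\,\mathbb Ex_i^{\otimes3}.$$
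The operator on the left has norm $O(\eta)$, and $\mathbb Ex_i^{\otimes3}\neq0$, so $|\mathcal T|^2\ge c\eta$. The third moments of $\rho_0$ vanish. By Cauchy–Schwarz and Theorem 3.9,
$$c\eta\le\int|\rho_\eta-\rho_0|\cdot\int|y|^6|\rho_\eta-\rho_0|\le C\sqrt\eta\int|\rho_\eta-\rho_0|.\qquad∎$$
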